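# A Trichotomy for Binary Weak Regret in Dueling Bandits with Dependent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when dependence between arms reduces weak regret in dueling bandits. A fixed user ranks the arms, without ties, by a known utility function with an unknown parameter. The preferred arm wins each duel with probability at least $p>1/2$. We count the rounds, over an infinite horizon, in which the best arm is not offered. For every utility function, the minimax value of this count on the worst set of $N$ arms is either zero or $(2p-1)^{-2}$ times $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$. A combinatorial quantity, the haystack number, separates the last two cases, and all three rates are attainable without knowing $p$. For example, if users prefer items near an ideal point in a normed space $\mathbb R^d$, the rate is logarithmic when the unit ball is a polytope and linear otherwise. For bounded utilities, we also characterize when utility-based weak regret is $o(N)$, and we bound it by the eluder dimension of utility differences, up to logarithms, without assuming a link function.

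## 1 Introduction

A recommender system offers a user two items and records which one is chosen. It does well in a round if either item is the user's favorite. Chen and Frazier [1] model this as a dueling bandit whose arms are dependent: a known utility function and a latent preference vector determine the ranking. They show that expected weak regret stays bounded over time. However, their bound exceeds what can be achieved by ignoring the dependence altogether, which is linear in the number of arms $N$ [4]. This leaves open which utility functions help, and by how much.

For example, suppose a reader prefers news sources close to an ideal point in a space of topics. The $\ell_1$ distance in twenty dimensions and the Euclidean distance in the plane both give polynomially many rankings. We show that, on the worst catalog, the first model misses the reader's favorite $\Theta(\log N)$ times. The second misses it $\Theta(N)$ times, as if the sources were unrelated.

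This contrast comes from a general law. Assume a fixed user without ties, and duels that are correct with probability at least $p>1/2$. For an arbitrary utility function, the minimax number of misses on the worst set of $N$ arms is zero or has order
$$\frac{1}{(2p-1)^2},\qquad \frac{\log N}{(2p-1)^2}\qquad\text{or}\qquad \frac{N}{(2p-1)^2}.$$
No intermediate rate, such as $\sqrt N$ or $\log^2N$, can occur. The only obstruction to logarithmic regret is a large *haystack*: a ranked list in which any one item can be moved to the top without disturbing the others.

A version of this notion with a margin handles the utility-based regret of [1]. For bounded utilities, that regret is $o(N)$ exactly when haystacks have bounded size at every positive margin. We also show that haystacks with a margin are small whenever the utility differences have small eluder dimension.

Section 3 states the model, and Section 4 introduces haystacks and our algorithm. Section 5 proves the trichotomy. Section 6 treats utility-based regret, and Section 7 classifies standard utility models.

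## 2 Related Work

Weak regret was introduced in [2]. The bound of [1] has order $\Lambda N^2M/(2p-1)^2$, where $\Lambda$ is the range of the utilities and $M$ is the number of possible rankings. For totally ordered arms without features, Winner Stays [3] misses the best arm $O(N\log N)$ times. The optimal order $N/(2p-1)^2$ follows from [4]; see also [5]. We rederive that bound along the way.

The closest work is by Kane, Lovett, Moran and Zhang [6] on noiseless active classification with comparisons. Their *inference dimension* separates logarithmic from linear query complexity. The haystack number is its analogue for finding the best item, and the leave-one-out argument in Lemma 2 is theirs. It also resembles the star number of [10]. Cohen-Addad et al. [7] adapt [6] to noiseless linear optimization, and Hopkins et al. [8] study noisy comparisons for halfspaces. Linear query lower bounds are known for ranking in the Euclidean plane [9] and for classification in $\mathbb R^3$ [6]. A trichotomy with the same three rates holds in transductive online learning [11]. Our algorithm also borrows iterative reweighting from Clarkson [12] and tests of increasing confidence from noisy search [13].

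Relative to these works, we obtain a necessary and sufficient condition for arbitrary utility functions, and regret bounds over an infinite horizon with the exact order in both $N$ and an unknown $p$. To our knowledge, the classification of norms and the connection to the eluder dimension [14] are also new. Regret bounds for general utility classes such as [15, 16, 17] assume a link function from utility differences to winning probabilities. We use only the sign of the difference.

## 3 Problem Formulation

Let $\mathcal X$ be a set of items, $\Theta$ a set of users, and $u:\Theta\times\mathcal X\to\mathbb R$ a known utility function. The system is given a set $S\subseteq\mathcal X$ of $N\ge2$ arms. The unknown user $\theta$ is *admissible* for $S$, meaning that $u(\theta,\cdot)$ has no ties on $S$. Let $x^*$ be the best arm.

In round $t$, the system offers arms $X_{t,1},X_{t,2}$ and observes a winner. The preferred arm wins with a fixed probability that may depend on the pair and is at least $p\in(1/2,1]$, independently of the past. Put $\gamma=2p-1$. The *binary* and *utility-based* weak regrets are
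$$B=\sum_{t=1}^\infty \mathbb 1\{x^*\notin\{X_{t,1},X_{t,2}\}\},\qquad R=\sum_{t=1}^\infty\Big(u(\theta,x^*)-\max_{i=1,2}u(\theta,X_{t,i})\Big).$$
If the utilities have range at most $\Lambda$, then $R\le\Lambda B$. This is how $R$ is bounded in [1].

Define
$$B^*(N,p)=\sup_{|S|\le N}\ \inf_{\text{algorithms}}\ \sup\ E[B],$$
where the inner supremum is over admissible users and winning probabilities. Define $R^*(N,p)$ in the same way. The algorithms here may know $p$, but ours will not.

The two criteria agree when utilities are specified only up to an increasing transformation into $[0,\Lambda]$. Such a transformation can send $x^*$ to $\Lambda$ and all other arms close to $0$ without affecting the feedback, so in that case $R^*=\Lambda B^*$.

Throughout, $C$ and $c$ denote positive absolute constants.

## 4 Methods

We first define the two quantities that determine the regret.

**Definition 4.1.** Let $\varepsilon\ge0$. Items $x_1,\dots,x_j$ form an *$\varepsilon$-haystack with center $\theta$* if $u(\theta,x_1)>\dots>u(\theta,x_j)$ and, for each $i$, there is a user $\theta_i$ who

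1. ranks the items other than $x_i$ in this same strict order, and
2. has $u(\theta_i,x_i)>u(\theta_i,x_l)+\varepsilon$ for all $l\ne i$.

Let $k_\varepsilon(\theta,S)$ be the largest size of such a haystack inside $S$. Let $k_\varepsilon$ be its supremum over $S$ and $\theta$. The *haystack number* is $k=k_0$.

**Definition 4.2.** A *possible winner* of $S$ is an arm that is best for some admissible user. Let $w$ be the supremum over $S$ of the number of possible winners.

Every subset of a haystack is a haystack, and $k\le w$.

**Definition 4.3.** An ordered list $g_1,\dots,g_r$ *strikes* an arm $x$ if no $\theta'\in\Theta$ satisfies
$$u(\theta',g_1)>\dots>u(\theta',g_r)\quad\text{and}\quad u(\theta',x)>u(\theta',g_1)+\varepsilon .$$

Our algorithm, *Screen, Select and Sweep* (SSS), runs in epochs indexed by $m=1,2,4,\dots$. It uses two subroutines.

A **test of level $\lambda$** duels two arms $m\lambda$ times. It returns the arm whose wins exceed its losses by at least $\lambda\sqrt{2m}$. If neither does, the test is *undecided*.

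A **challenge of order $r$** tests a challenger against the current champion at levels $\lambda=4r,8r,16r,\dots$. The challenger is *dismissed* as soon as a test returns the champion. It is *promoted* to champion as soon as a test with $\lambda\ge4r\ln N$ returns the challenger.

> **Algorithm 1: Screen, Select and Sweep (SSS)**
>
> The inputs are $\varepsilon\ge0$ and an integer $\kappa\ge1$. Put $n=8\kappa$ and $L=\lceil512\ln N\rceil$.
>
> **for** $m=1,2,4,\dots$ **do**
>
> **Step 1 (Screen).** Set $s(x)=0$ for all arms, and run $L$ trials. In each trial:
> - Draw $n$ arms independently, with probabilities proportional to $2^{-s(x)}$.
> - Sort the distinct arms drawn by binary insertion, using tests of level $\lceil\ln(48n^2)\rceil$. If a test is undecided, the trial is void.
> - Otherwise call the first arm the trial's *leader*, and add $1$ to $s(x)$ for every arm $x$ struck by the sorted list.
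>
> After the trials, end the epoch if some arm has $s(x)<L/6$.
>
> **Step 2 (Select).** Order the distinct leaders by decreasing frequency, and make the first one champion. Test the champion against each of the others in turn at level $\lceil4\ln N\rceil$. The returned arm becomes champion. End the epoch if a test is undecided.
>
> **Step 3 (Sweep).** For $r=1,2,\dots$, visit all arms in a fresh uniformly random order. Each visited arm other than the current champion makes a challenge of order $r$. End the epoch if sweep $r$ is unfinished after $C_0r^3Nm$ duels.
>
> **end**

The absolute constant $C_0$ is fixed in Section 9.1. SSS stores no rankings of the full arm set. It accesses $u$ only through Definition 4.3, a feasibility problem involving at most $8\kappa+1$ items.

## 5 Theoretical Results

The analysis separates safety from progress. In every epoch, tests rarely return the worse arm, so an epoch whose tests are too short is abandoned at little cost. Once tests are long enough, the epoch is likely to last forever, with the best arm as champion.

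Call an epoch *reliable* if $\gamma^2m\ge8$. All statements about an epoch are conditional on the history at its start.

**Lemma 1.** *A test of level $\lambda$ returns the worse arm with probability at most $e^{-\lambda}$. In a reliable epoch, it returns the better arm with probability at least $1-e^{-\lambda}$.*

*Proof.* The better arm's lead has mean at least $\gamma m\lambda$. By Hoeffding's inequality, it falls $\lambda\sqrt{2m}$ or more below its mean with probability at most $e^{-\lambda}$. In a reliable epoch, $\gamma m\lambda\ge2\lambda\sqrt{2m}$. ∎

The next lemma is the only part of the algorithm's analysis that uses dependence between arms.

**Lemma 2.** *Suppose $\kappa\ge k_\varepsilon(\theta,S)$.*

*(a) With probability at least $1-N^{-4}$, either Step 1 ends the epoch, or more than $L/12$ trials have a leader with utility at least $u(\theta,x^*)-\varepsilon$.*

*(b) In a reliable epoch, Step 1 ends the epoch with probability at most $N^{-4}$.*

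*Proof.* A trial uses at most $n\lceil\log_2n\rceil\le n^2$ tests. Hence, given the past, it contains a test returning the worse arm with probability at most $1/48$. By the Azuma–Hoeffding inequality, at least $L/12$ trials contain such a test with probability at most
$$\exp\big(-2L(1/12-1/48)^2\big)=e^{-L/128}\le N^{-4}.$$
Outside this event, if the epoch continues, then $x^*$ was struck by more than $L/12$ correctly sorted lists. For each of them, taking $\theta'=\theta$ in Definition 4.3 gives $u(\theta,x^*)\le u(\theta,g_1)+\varepsilon$. This proves (a).

For (b), fix the weights at the start of a trial and consider $n+1$ independent draws. Call a draw *exposed* if it is not struck by the true ranking of the other $n$ draws. An exposed draw differs from all the other draws. The users witnessing exposure show that the exposed draws form an $\varepsilon$-haystack with center $\theta$, so there are at most $\kappa$ of them.

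By symmetry, the last draw is exposed with probability at most $\kappa/(n+1)<1/8$. Equivalently, the expected fraction of weight not struck by the true ranking of $n$ draws is below $1/8$. By Markov's inequality, this fraction exceeds $1/2$ with probability at most $1/4$.

In a reliable epoch, the trial finds the true ranking with probability at least $47/48$. So, with conditional probability at least $35/48$, it multiplies the total weight $\sum_x2^{-s(x)}$ by at most $3/4$. This happens in at least $L/2$ trials, except with probability $\exp(-2L(11/48)^2)\le N^{-4}$. The total weight starts at $N$ and never increases, so every arm then has
$$s(x)\ge \tfrac L2\log_2\tfrac43-\log_2N\ge L/6 .\qquad∎$$

To treat both regrets together, let $\ell(x)$ be either $u(\theta,x^*)-u(\theta,x)$ or $\mathbb 1\{x\ne x^*\}$, and let $\Lambda=\max_{x\in S}\ell(x)$. A duel costs the smaller of the two losses. We prove the following lemma in the supplement.

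**Lemma 3.** *If Step 3 starts with a champion of loss $\ell_1$, its expected total cost is at most $Cm(N\ell_1+\Lambda)$. In a reliable epoch, it ever ends the epoch with probability at most $1/8$.*

Combining these lemmas gives our upper bounds.

**Theorem 4.** *Let $\Lambda$ be the range of $u(\theta,\cdot)$ on $S$. If $\kappa\ge k_\varepsilon(\theta,S)$, then SSS satisfies*

*(a) $E[B]\le C\gamma^{-2}\kappa\ln^2(2\kappa)\ln N$ when $\varepsilon=0$;*

*(b) $E[R]\le C\gamma^{-2}\big(\Lambda\kappa\ln^2(2\kappa)\ln N+\Lambda\ln^2N+\varepsilon N\big)$.*

*(c) With no assumption on haystacks, replacing Steps 1 and 2 by an arbitrary choice of champion gives $E[B]\le C\gamma^{-2}N$.*

*Proof.* We first bound the cost of one epoch. Step 1 takes at most $Cm\kappa\ln^2(2\kappa)\ln N$ rounds. Step 2 has fewer than $\min(L,N)$ tests, each taking at most $Cm\ln N$ rounds.

Call the epoch *misled* if the conclusion of Lemma 2(a) fails or a test in Step 2 returns the worse arm. This has probability at most $2N^{-3}$. If the epoch is not misled and reaches Step 3, its champion is within $\varepsilon$ of optimal.

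For (b), Step 2 costs at most $C\Lambda m\ln^2N$. By Lemma 3, Step 3 costs at most $Cm(\varepsilon N+\Lambda)$ in expectation.

For (a), suppose the epoch reaches Step 2 and is not misled. Then $x^*$ leads more than $L/12$ trials, so it is among the first eleven leaders. It becomes champion within ten tests, after which Step 2 costs nothing. Misled epochs add at most $2N^{-3}\cdot CNm\ln N\le Cm$ to the expected cost of Step 2. By Lemma 3, Step 3 costs at most $Cm$ in expectation.

For (c), Lemma 3 gives an expected cost of at most $CNm$.

In each case, epoch $m$ has expected cost at most $m\gamma^2$ times the claimed bound. The first reliable epoch has $m=m_0<16\gamma^{-2}$. A reliable epoch ends with probability at most
$$N^{-4}+N^{-3}+1/8\le5/16.$$
Thus the expected sum of $m$ over all epochs started is at most $m_0+m_0\sum_{i\ge0}(5/8)^i\le C\gamma^{-2}$. ∎

The matching lower bounds, proved in the supplement, hold even when $p$ is known.

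**Lemma 5.** *Let $|S|=N\ge3$, and fix any algorithm.*

*(a) If every arm is a possible winner, some instance has $E[B]\ge c\gamma^{-2}\ln N$.*

*(b) If $S$ is an $\varepsilon$-haystack, some instance has $E[B]\ge c\gamma^{-2}N$ and $E[R]\ge c\gamma^{-2}\varepsilon N$.*

We can now state our main result.

**Theorem 6 (Trichotomy).** *For every utility function, exactly one of the following holds, uniformly over $N\ge3$ and $p\in(1/2,1]$.*

1. *$w<\infty$. Then $B^*(N,p)=\Theta(\gamma^{-2})$ if $w\ge3$, and $B^*(N,p)=0$ if $w\le2$.*
2. *$w=\infty$ and $k<\infty$. Then $B^*(N,p)=\Theta(\gamma^{-2}\log N)$.*
3. *$k=\infty$. Then $B^*(N,p)=\Theta(\gamma^{-2}N)$.*

*The constants depend only on $w$ in case 1 and only on $k$ in case 2. They are absolute in case 3. The upper bounds do not require knowledge of $p$.*

*Proof.* The cases are exclusive and exhaustive because $k\le w$. A possible winner of $S$ remains one in every subset containing it.

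In case 1, discard all arms that are not possible winners. If at most two remain, offer them forever. Otherwise apply Theorem 4(c). When $w\ge3$, Lemma 5(a) applied to three possible winners gives the lower bound.

In case 2, apply Theorem 4(a) with $\kappa=k$, and Lemma 5(a) to $N$ possible winners.

In case 3, apply Theorem 4(c), and Lemma 5(b) to a haystack of size $N$. ∎

The product of $\kappa$ and $\ln N$ in Theorem 4(a) cannot be replaced by their sum.

**Theorem 7.** *There is an absolute constant $M_0$ such that, for all integers $q\ge64$ and $M\ge M_0$, some utility function on $N=qM$ items has $k\le4q$ and $B^*(N,p)\ge c\gamma^{-2}q\ln M$ for every $p$.*

The proof is in the supplement. It shows that, in the worst case over utility functions, Theorem 4(a) is optimal up to the factor $\ln^2(2\kappa)$ when $N\ge\kappa^2$ and $\kappa$ is large.

## 6 Utility-Based Regret

In this section we assume $|u(\theta,x)-u(\theta,y)|\le\Lambda$ for all $\theta,x,y$. Haystacks with a small margin are now less harmful, and we obtain the following characterization.

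**Theorem 8.** *Fix $p$. If $k_\varepsilon<\infty$ for every $\varepsilon>0$, then $R^*(N,p)=o(N)$. Otherwise $R^*(N,p)=\Theta(N)$.*

*Proof.* In the first case, Theorem 4(b) gives $\limsup_N R^*(N,p)/N\le C\varepsilon\gamma^{-2}$ for every $\varepsilon>0$. In the second, apply Lemma 5(b) and Theorem 4(c). ∎

We next relate haystacks to the standard complexity measure for bandits with numerical feedback [14]. For a pair $z=(x,y)$, write $g_\theta(z)=u(\theta,x)-u(\theta,y)$.

**Definition 6.1.** The *eluder dimension* $D(\varepsilon)$ of the utility differences is the largest length of a sequence of pairs $z_1,z_2,\dots$ with the following property. For some $\sigma\ge\varepsilon$ and every $i$, there are users $\theta',\theta''$ with
$$\sum_{j<i}\big(g_{\theta'}(z_j)-g_{\theta''}(z_j)\big)^2\le\sigma^2\quad\text{and}\quad|g_{\theta'}(z_i)-g_{\theta''}(z_i)|>\sigma .$$

The users in a haystack agree on rankings but may disagree greatly on values. Even so, moving an item to the top requires a jump larger than all the preceding gaps combined. This gives the following bound.

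**Lemma 9.** *For $0<\varepsilon<\Lambda$, we have $k_\varepsilon\le1+(32D(\varepsilon)+1)\lceil\log_2(\Lambda/\varepsilon)\rceil$.*

*Proof.* Take an $\varepsilon$-haystack $x_1,x_2,\dots$ with users $\theta_i$. For $i,j\ge2$, put $z_j=(x_{j-1},x_j)$, $a_{ij}=g_{\theta_i}(z_j)$ and $J_i=-a_{ii}\in(\varepsilon,\Lambda]$. For $j<i$ we have $a_{ij}>0$, and
$$\sum_{j<i}a_{ij}=u(\theta_i,x_1)-u(\theta_i,x_{i-1})<J_i .$$

Split the indices $i\ge2$ into $\lceil\log_2(\Lambda/\varepsilon)\rceil$ groups on which $J_i\in(\sigma,2\sigma]$, where $\sigma=\varepsilon,2\varepsilon,\dots$. Fix a nonempty group $I$ with largest index $l$. Every $i\in I\setminus\{l\}$ satisfies
$$|a_{ii}-a_{li}|>\sigma,\qquad \sum_{j<i}(a_{ij}-a_{lj})^2\le\sum_{j<i}(a_{ij}^2+a_{lj}^2)\le8\sigma^2 .$$

Mark each index in $I\setminus\{l\}$ independently with probability $1/16$. Keep a marked $i$ if the sum of $(a_{ij}-a_{lj})^2$ over marked $j<i$ is at most $\sigma^2$. By Markov's inequality, each index is kept with probability at least $1/32$. The kept pairs $z_i$ satisfy Definition 6.1, with witnesses $\theta_i$ and $\theta_l$. Hence $(|I|-1)/32\le D(\varepsilon)$. ∎

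**Theorem 10.** *For $N\ge2$,*
$$R^*(N,p)\le C\Lambda\gamma^{-2}\big(D(\Lambda/N)+1\big)\ln^4N,$$
*and SSS attains this bound without knowing $p$.*

*Proof.* Apply Theorem 4(b) with $\varepsilon=\Lambda/N$. Let $\kappa$ be the smaller of $N$ and the bound in Lemma 9. ∎

This bound involves no link function, no minimum utility gap, and no covering number of $\Theta$.

## 7 Standard Utility Models

We now place common models in the trichotomy.

### 7.1 Bottleneck Utilities

Suppose each item has $q$ known scores $\sigma_1(x),\dots,\sigma_q(x)$, and
$$u(\theta,x)=\min_{i\le q}\varphi_i(\theta,\sigma_i(x)),$$
where each $\varphi_i(\theta,\cdot)$ is nondecreasing.

**Lemma 11.** *Such a utility function has $k\le2^q$.*

*Proof.* Given a haystack $x_1,x_2,\dots$, let
$$T_b=\{i:\sigma_i(x_b)<\sigma_i(x_a)\text{ for all }a<b\}.$$
Fix $b<l$, and let $i$ attain the minimum in $u(\theta_l,x_b)$. Any item that $\theta_l$ prefers to $x_b$ has a strictly larger $i$th score. This applies to $x_l$ and to every $x_a$ with $a<b$. Thus $i\in T_b\setminus T_l$, so the sets $T_b$ are distinct. ∎

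For example, the Leontief utility $\min_i\theta_ix_i$ on positive vectors is in case 2 for every $d\ge2$. To see that $w=\infty$, take arms $(t,1/t,1,\dots,1)$ and users $(1/t_0,t_0,1,\dots,1)$, with $t_0$ generic and close to the desired $t$.

### 7.2 Ideal-Point Models

**Theorem 12.** *Let $\mathcal X=\Theta=\mathbb R^d$ and $u(\theta,x)=-\|x-\theta\|$ for any norm. Then $B^*(N,p)=\Theta(\gamma^{-2}\log N)$ if the unit ball is a polytope, with constants depending on the norm. Otherwise $B^*(N,p)=\Theta(\gamma^{-2}N)$.*

*Proof.* Arms on a line are all possible winners, so $w=\infty$. If the ball is a polytope, then $u(\theta,x)=\min_i(a_i\cdot\theta-a_i\cdot x)$ for finitely many vectors $a_i$, and Lemma 11 applies.

Otherwise we construct a haystack of any size $K$. The norm is differentiable on a dense set, and on that set it equals the maximum of the linear forms given by its gradients. Since the ball is not a polytope, there are infinitely many gradients, all of dual norm one. Choose unit vectors $b_1,\dots,b_K$ at which the gradients $n_1,\dots,n_K$ exist and are pairwise nonparallel.

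Choose $e$ with all $n_j\cdot e\ne0$, and flip signs of the $b_j$ so that all $n_j\cdot e>0$. Choose $f$ so that the ratios $\rho_j=(n_j\cdot f)/(n_j\cdot e)$ are distinct, and index them increasingly. Take $\tau_j\in(\rho_j,\rho_{j+1})$, with $\rho_{K+1}=\infty$, and put $v_j=f-\tau_je$. Then
$$n_j\cdot v_j<0,\qquad n_i\cdot v_j>0\quad(i>j).$$

Set $x_j=t_jv_j$ and $\theta_j=-r_jb_j$. We choose the positive numbers $t_1,r_1,t_2,r_2,\dots$ in that order.

First take $t_j$ so large that:

- $n_i\cdot x_j>n_i\cdot x_l$ whenever $l<j<i$;
- $x_j$ is farther than all of $x_1,\dots,x_{j-1}$ from each of the points $0,\theta_1,\dots,\theta_{j-1}$.

The first condition and the signs above give $n_j\cdot x_j<0<n_j\cdot x_1<\dots<n_j\cdot x_{j-1}$. For fixed $x$, differentiability gives $\|x+rb_j\|-r\to n_j\cdot x$ as $r\to\infty$. So for large $r_j$, user $\theta_j$ ranks the first $j$ items as $x_j,x_1,\dots,x_{j-1}$.

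By the second condition, $\theta_j$ ranks the later items below these, in index order. The user $0$ ranks all items in index order. The items therefore form a haystack, and Theorem 6 applies. ∎

### 7.3 Linear and Differentiable Utilities

**Theorem 13.** *(a) The utility $\theta\cdot x$ with $\mathcal X=\Theta=\mathbb R^2$ is in case 2.*

*(b) Let $\mathcal X\subseteq\mathbb R^d$ with $d\ge3$. Suppose every $u(\theta,\cdot)$ is differentiable at a common interior point $z$, and the cone $\mathcal K=\{t\nabla_xu(\theta,z):t>0,\ \theta\in\Theta\}$ has nonempty interior. Then $u$ is in case 3.*

*Proof.* (a) Points on a circle show that $w=\infty$. In a haystack, the vectors $h_j=x_j-x_{j+1}$ lie in an open half-plane. User $\theta_{j+1}$ has negative inner product with $h_j$ and positive inner product with all the others. Among any three vectors in an open half-plane, one is a nonnegative combination of the other two. So there are at most two vectors $h_j$, and $k\le3$.

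(b) Take an arbitrarily large haystack $x_l$ in the Euclidean plane from the proof of Theorem 12, with center $\theta_0$ and users $\theta_j$. In $\mathbb R^d$, put
$$y_l=(x_l,-|x_l|^2,0,\dots,0),\qquad \omega_j=(2\theta_j,1,0,\dots,0).$$
Then $\omega_j\cdot y_l$ ranks the items as $\theta_j$ does.

Choose an invertible matrix $A$ whose third column lies in the interior of $\mathcal K$ and whose other columns are small enough that every $A\omega_j$ lies in $\mathcal K$. Write $A\omega_j=t_j\nabla_xu(\theta_j',z)$. As $s\downarrow0$,
$$u(\theta_j',z+sA^{-\top}y_l)=u(\theta_j',z)+(s/t_j)\,\omega_j\cdot y_l+o(s).$$
For small $s$, the items $z+sA^{-\top}y_l$ therefore form a haystack for $u$. ∎

Part (b) covers linear, Cobb–Douglas and CES utilities with at least three attributes and freely varying positive weights.

The two notions of regret can differ exponentially. For linear utilities with $\theta$ and $x$ in the unit ball and fixed $d\ge3$, we have $B^*=\Theta(\gamma^{-2}N)$. In contrast, the bound $D(\varepsilon)=O(d\log(2/\varepsilon))$ for $\varepsilon\le1$ [14] and Theorem 10 make $R^*$ polylogarithmic in $N$.

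## 8 Conclusion

On the worst arm set, dependence either reduces binary weak regret to at most logarithmic order or leaves its linear order unchanged. The haystack number decides which, and noise multiplies each rate by $\Theta((2p-1)^{-2})$. Particular arm sets can be easier than the worst one, and Theorem 4 then applies with their own haystack numbers. We have not determined whether the factor $\ln^2(2\kappa)$ is needed. For utility-based regret, we characterize sublinear growth but not the exact rate for every utility function.

## References

[1] B. Chen & P. Frazier, Dueling Bandits with Dependent Arms, arXiv:1605.08838, 2016.

[2] Y. Yue, J. Broder, R. Kleinberg & T. Joachims, The K-armed Dueling Bandits Problem, JCSS, 2012.

[3] B. Chen & P. Frazier, Dueling Bandits with Weak Regret, ICML, 2017.

[4] E. M. Saad, A. Carpentier, T. Kocák & N. Verzelen, On Weak Regret Analysis for Dueling Bandits, NeurIPS, 2024.

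[5] P. Wang & Y.-X. Ding, Tree-Guided Identify-Then-Exploit: A Unified Framework of Best Arm Identification and Regret Minimization for Dueling Bandits, arXiv:2606.01799, 2026.

[6] D. Kane, S. Lovett, S. Moran & J. Zhang, Active Classification with Comparison Queries, FOCS, 2017.

[7] V. Cohen-Addad et al., Combinatorial Optimization using Comparison Oracles, arXiv:2511.15142, 2025.

[8] M. Hopkins, D. Kane, S. Lovett & G. Mahajan, Noise-tolerant, Reliable Active Classification with Comparison Queries, COLT, 2020.

[9] K. Jamieson & R. Nowak, Active Ranking using Pairwise Comparisons, NIPS, 2011.

[10] S. Hanneke & L. Yang, Minimax Analysis of Active Learning, JMLR, 2015.

[11] S. Hanneke, S. Moran & J. Shafer, A Trichotomy for Transductive Online Learning, NeurIPS, 2023.

[12] K. Clarkson, Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small, JACM, 1995.

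[13] U. Feige, P. Raghavan, D. Peleg & E. Upfal, Computing with Noisy Information, SIAM Journal on Computing, 1994.

[14] D. Russo & B. Van Roy, Eluder Dimension and the Sample Complexity of Optimistic Exploration, NIPS, 2013.

[15] A. Sekhari, K. Sridharan, W. Sun & R. Wu, Contextual Bandits and Imitation Learning with Preference-Based Active Queries, NeurIPS, 2023.

[16] A. Ben Yahmed, M. Abeille & C. Calauzènes, On the Complexity of Preference-Based Bandits, arXiv:2609.39351, 2026.

[17] C. Zhang, X. Li, Q. Di, W. Zhang & Q. Gu, Saturation-Insensitive Dueling Bandits with General Function Approximation, arXiv:2609.33011, 2026.

## 9 Supplement

### 9.1 Proof of Lemma 3

Sum the error probabilities in Lemma 1 over the levels of a challenge of order $r$. In every epoch, conditionally on the past:

- a challenger better than the champion is dismissed with probability at most $2e^{-4r}\le16^{-r}$;
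- a challenger worse than the champion is promoted with probability at most $2N^{-4r}$.

So sweep $r$ contains a wrong promotion with probability at most $2N^{1-4r}\le N^{-2r}$.

**Cost.** Let $\ell_r$ be the champion's loss at the start of sweep $r$, with $\ell_r=0$ if that sweep is not reached. Without a wrong promotion, the champion's loss does not increase during a sweep. Hence sweep $r$ has expected cost at most
$$C_0r^3Nm\,\big(E[\ell_r]+\Lambda N^{-2r}\big).$$
If, in addition, $x^*$ is not dismissed, then $\ell_{r+1}=0$. Therefore
$$E[\ell_{r+1}]\le16^{-r}E[\ell_r]+\Lambda N^{-2r}.$$
By induction, $E[\ell_r]\le4^{1-r}(\ell_1+6\Lambda N^{-2})$. Summing over $r$ proves the first claim.

**Termination.** Consider sweep $r$ in a reliable epoch, with its limit on duels removed.

For a worse challenger, each level $\lambda$ after the first is reached with probability at most $e^{-\lambda/2}$. Its challenge thus has expected length at most $Crm$. For a better challenger, the same bound applies after the first level at which promotion is allowed. Its challenge has expected length at most $Crm\ln N$.

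We now count the better challengers. The arm in position $i$ has a rank $\rho$ among the first $i$ arms, and $\rho$ is uniform on $\{1,\dots,i\}$. Suppose this arm is better than the champion it meets, and no wrong promotion has occurred in the sweep. Then each of the $\rho-1$ better arms before it was dismissed by a worse champion. Given the order, this has probability at most $16^{-(\rho-1)}$. The expected number of better challengers is therefore at most
$$\frac{16}{15}\sum_{i=1}^N\frac1i+N\cdot N^{-2}\le C\ln N .$$

The expected length of the sweep is at most $Crm(N+\ln^2N)\le C_1rmN$, for an absolute constant $C_1$ that does not depend on $C_0$. Fix $C_0$ to be an integer at least $16C_1$. By Markov's inequality, some sweep exceeds its limit with probability at most $\sum_r1/(16r^2)<1/8$. ∎

### 9.2 Proof of Lemma 5

Let every duel between distinct arms be correct with probability exactly $p$. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions.

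(a) For each arm, fix a user for whom it is best, and draw one of these $N$ users uniformly. A duel reveals at most $\mathrm{kl}(p,1/2)\le\gamma^2$ nats about the user.

Let $\pi_t$ be the probability that round $t+1$ offers $x^*$. If the user were independent of the history, this probability would be at most $2/N$. By data processing, $\pi_t\ge5/6$ implies
$$t\gamma^2\ge\mathrm{kl}(5/6,\,2/N)\ge c_0\ln N,$$
where $c_0>0$ is absolute because $N\ge3$. Each of the first $\lceil c_0\gamma^{-2}\ln N\rceil$ rounds thus misses $x^*$ with probability at least $1/6$.

(b) Let $P$ be the law of the history under the center, and $P_l$ its law under $\theta_l$. For $i<j$, the duel between $x_i$ and $x_j$ has the same law under $P$ and $P_l$ unless $l=j$.

If $\gamma\le1/2$, then $\mathrm{kl}(p,1-p)\le3\gamma^2$. For the first $t$ rounds, the chain rule gives $\sum_l\mathrm{KL}(P\|P_l)\le3\gamma^2t$. By Pinsker's and Jensen's inequalities,
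$$\frac1N\sum_lP_l(\text{round }t+1\text{ offers }x_l)\le\frac2N+\sqrt{\frac{3\gamma^2t}{2N}} .$$
This is at most $5/6$ for $t\le N/(54\gamma^2)$. Hence the average of $E[B]$ over $l$ is at least $N/(324\gamma^2)$.

If $\gamma>1/2$, note that $P$ and $P_l$ agree until $x_l$ is first offered. Averaged over $l$, this happens within $\lfloor N/3\rfloor$ rounds with probability at most $2/3$. The average of $E[B]$ is then at least $\lfloor N/3\rfloor/3\ge N/(60\gamma^2)$.

Under $\theta_l$, each miss costs more than $\varepsilon$, which gives the bound on $R$. ∎

### 9.3 Proof of Theorem 7

Take $q$ blocks, each with arms $1,\dots,M$. A user has a peak $t_j\in\{1,\dots,M\}$ in each block $j$, and an index $b\in\{0,\dots,q\}$. Within block $j$, arms $s$ are ranked by increasing $|s-t_j-1/3|$. The blocks are stacked in a fixed order, except that the peak of block $b$ is moved to the very top when $b\ge1$. Utility is minus the rank.

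Within a block, all rankings come from the ideal-point model on a line. By Lemma 11, a haystack has at most four arms in each block, so $k\le4q$.

Draw the peaks independently and uniformly, and let duels be correct with probability exactly $p$. Let $P_b$ be the joint law of the peaks and the history. Put
$$\nu=\Big\lfloor\frac{\ln M}{2\gamma^2}\Big\rfloor,\qquad \tau=\lfloor q\nu/16\rfloor .$$
Let $N_j$ count the rounds among the first $\tau$ that offer an arm of block $j$. Since $\sum_jN_j\le2\tau$, some $j$ has $P_0(N_j\le\nu)\ge7/8$. Fix this $j$.

For $i\le\nu$, let $A_i$ be the event that the $i$th of these rounds exists and offers the peak $t_j$. Let $Q$ be obtained from $P_0$ by making duels within block $j$ fair coin flips. Under $Q$, the history is independent of $t_j$, so $Q(A_i)\le2/M$.

Up to the choice of arms in that round, or up to time $\tau$ if it does not exist, the likelihood ratio of $P_0$ to $Q$ is a product of at most $\nu$ factors $1\pm\gamma$. Its second moment under $Q$ is at most $(1+\gamma^2)^\nu\le\sqrt M$. By Cauchy–Schwarz, $P_0(A_i)\le\sqrt2M^{-1/4}$. Thus $Z=\sum_{i\le\nu}\mathbb 1\{A_i\}$ satisfies
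$$E_0[Z]\le\gamma^{-2}M^{-1/4}\ln M .$$

Stop the process at time $\tau$, or just before the feedback of the $(\nu+1)$st round involving block $j$, whichever comes first. The laws $P_0$ and $P_j$ differ only in duels offering $t_j$. The total variation distance between the stopped laws is therefore at most $\sqrt{3\gamma^2E_0[Z]/2}$ when $\gamma\le1/2$, by Pinsker's inequality. When $\gamma>1/2$, it is at most $E_0[Z]$, by coupling. For $M\ge M_0$, the relevant bound is at most $1/8$ in both cases.

Hence $P_j(N_j\le\nu)\ge3/4$. Under $P_j$, the best arm lies in block $j$, so on this event
$$B\ge\tau-\nu\ge q\nu/32\ge c\gamma^{-2}q\ln M .\qquad∎$$
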